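\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bxhat}{\widehat{\mathbf{x}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\aH}{\alpha_{\mathrm H}}
\newcommand{\aM}{\alpha_{\mathrm M}}
\newcommand{\aL}{\alpha_{\mathrm L}}
\newcommand{\UB}{\textnormal{MSE-UB}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Scaling Law for\\ Graph Laplacian Regularization}
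\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the scaling law of Chen and Liu for the
parameter that balances bias and variance in graph Laplacian regularization.
The balance condition prescribes the difference of two positive numbers whose
product is known. All three signal-to-noise ratio regimes follow from this
observation, without solving for the parameter or expanding a series. The
resulting bounds are two-sided, have explicit constants, and hold for every
connected graph and every noise level. The underlying error bound is derived
from scratch, with a necessary correction for unequal noise variances, and is
applied to random, band-limited, and multiple-sampled signals.
\end{abstract}

\begin{IEEEkeywords}
bias-variance tradeoff, graph signal denoising, parameter selection, scaling law
\end{IEEEkeywords}

\section{Introduction}

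The graph Laplacian regularizer (GLR) is a standard smoothness penalty in graph
signal processing \cite{Shuman} and semi-supervised learning \cite{Belkin}. Chen
and Liu \cite{CL} choose its weight by matching the bias and variance terms of a
bound on the mean squared error (MSE). Their main result
\cite[Theorem~3 and Corollary~2]{CL} determines this weight and its order at
high, moderate, and low signal-to-noise ratio (SNR). Later analyses of the
tradeoff treat node-dependent weights \cite{Yang}, a different surrogate for the
MSE \cite{GGLR}, and misspecified graphs \cite{Meng}.

The only earlier derivation of the scaling law known to us is that of
\cite[Appendices~D and~E]{CL}. It solves a quadratic equation, expands the
radical in a binomial series, and approximates the outcome regime by regime,
without explicit remainder bounds. At high SNR the leading terms cancel, so a
further term must be kept. At moderate SNR the series does not apply, and a
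different approximation is made.

This paper replaces that calculation by a sign argument on the matching
condition itself. The argument takes a few lines (Appendix~\ref{app_match}) and
gives lower bounds and error terms along with the original upper bounds. The
model, the form of the MSE bound, the matching criterion, its closed-form
solution, and the three orders are due to \cite{CL}, but no result of that paper
is assumed. Our preliminary MSE computation is the classical one for ridge
regression \cite{HK}; see \cite[Theorem~1]{Meng} for GLR with white noise.

Throughout, $\mathcal G$ is a connected undirected graph on $n\ge2$ nodes with
positive edge weights and weight matrix $\bW$, and $\bone_n$ is the all-ones
vector. The Laplacian $\bL=\diag(\bW\bone_n)-\bW$ has eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and corresponding orthonormal
eigenvectors $\bv_1=\bone_n/\sqrt n,\bv_2,\dots,\bv_n$ \cite{Shuman}. We write
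$\kappa=\lambda_n/\lambda_2\ge1$.

\section{Bias-Variance Tradeoff Analysis}
\label{sec_main}

A signal $\bx^*\in\mathbb R^n$ is observed as $\by=\bx^*+\be$, where the noise
$\be$ has mean zero and covariance $\bSigma$. For $\alpha\ge0$, the GLR estimate
minimizes the strictly convex function $\|\by-\bx\|_2^2+\alpha\bx^T\bL\bx$.
Setting the gradient to zero gives
\begin{align}
\label{eqn_est}
\bxhat=(\bI+\alpha\bL)^{-1}\by .
\end{align}
Its accuracy is measured by $\Bias(\alpha)=\|\bbE\bxhat-\bx^*\|_2$,
$\Var(\alpha)=\bbE\|\bxhat-\bbE\bxhat\|_2^2$, and
\begin{align*}
\MSE(\alpha)=\bbE\|\bxhat-\bx^*\|_2^2=\Bias(\alpha)^2+\Var(\alpha).
\end{align*}
Let $h_i=1/(1+\alpha\lambda_i)$ and $q_i=1-h_i$, and let
$\nu_i=\bv_i^T\bSigma\bv_i$ be the noise power at the $i$-th graph frequency.

\begin{thm}
\label{thm_MSE}
For every covariance $\bSigma$ and every $\alpha\ge0$,
\begin{align*}
\Bias(\alpha)^2=\sum_{i=2}^n q_i^2(\bv_i^T\bx^*)^2,\qquad
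\Var(\alpha)=\sum_{i=1}^n h_i^2\nu_i .
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app_MSE}.
\end{proof}

For $\alpha>0$ we have $h_1=1$ and $0<h_i<1$ for $i\ge2$. Hence
$\Var(\alpha)\le\Var(0)$, strictly if $\bSigma$ is nonsingular, which is
\cite[Theorem~1]{CL}.

To bound the MSE using only $\lambda_2$ and $\lambda_n$, fix a number
$c\in[0,\trace\bSigma]$ and put
\begin{gather*}
P=\sum_{i=2}^n(\bv_i^T\bx^*)^2,\qquad N=\trace\bSigma-c,\\
\UB(\alpha)=q_n^2P+h_2^2N+c .
\end{gather*}
Centering $\bx^*$ does not change $P$. The function studied in \cite{CL} is
therefore the case $\bSigma=\diag(\sigma_1^2,\dots,\sigma_n^2)$, $c=\sigma_1^2$.

\begin{cor}[MSE-UB]
\label{cor_UB}
The inequality $\MSE(\alpha)\le\UB(\alpha)$ holds for all $\alpha>0$ if and only
if $c\ge\nu_1$. It is an equality if $c=\nu_1$ and $\mathcal G$ is complete with
equal edge weights.
\end{cor}
\begin{proof}
See Appendix~\ref{app_UB}.
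\end{proof}

For white noise, which is used in the experiments of \cite{CL}, these two
statements give \cite[Theorem~2 and Corollary~1]{CL} exactly. For a general
diagonal $\bSigma$, that paper has $\sigma_i^2$ in place of $\nu_i$, and this is
incorrect. Take a single edge of unit weight, $\alpha=1/2$, and
$\bSigma=\diag(1,3)$. Then $h_2=1/2$ and $\nu_1=\nu_2=2$, so the variance is
$5/2$. However, $\sum_ih_i^2\sigma_i^2$ equals $7/4$, or $13/4$ if the nodes are
exchanged. A diagonal $\bSigma$ has $\nu_1=\frac1n\sum_i\sigma_i^2$, so the
upper bound printed in \cite{CL} is valid precisely when $\sigma_1^2$ is at
least the average variance. This can always be arranged by numbering a noisiest
node first.

We now turn to the main result, which holds for any choice of $c$ with $N>0$,
including that of \cite{CL}. Assume $P,N>0$. The effective SNR (E-SNR) is $P/N$,
and $\theta=\sqrt{N/P}$. Given a constant $\beta>0$, call $\alpha>0$
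\emph{order-matching} if $q_n^2P=\beta^2h_2^2N$. Taking square roots puts this
criterion of \cite{CL} in the form
\begin{align}
\label{eqn_match}
\frac{1+\alpha\lambda_2}{1+\frac1{\alpha\lambda_n}}=t,\qquad t:=\beta\theta .
\end{align}
We compare its solution with the three scales
\begin{align*}
\aH=\frac t{\lambda_n},\qquad
\aM=\sqrt{\frac t{\lambda_n\lambda_2}},\qquad
\aL=\frac t{\lambda_2}.
\end{align*}

\begin{thm}
\label{thm_match}
For every $t>0$ there is exactly one order-matching parameter $\alpha^*$. With
$\varepsilon=|t-1|\sqrt{\kappa/t}$, it satisfies
\begin{gather}
1-t<\frac{\aH}{\alpha^*}\le1,\qquad
1-\frac1t<\frac{\alpha^*}{\aL}\le1,\label{eqn_outer}\\
\varepsilon<\max\Big\{\frac{\alpha^*}{\aM},\frac{\aM}{\alpha^*}\Big\}
\le1+\varepsilon.\label{eqn_middle}
\end{gather}
Its value is
\begin{align}
\label{eqn_closed}
\alpha^*=\frac{(t-1)\lambda_n+\sqrt{(t-1)^2\lambda_n^2+4\lambda_n\lambda_2t}}
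{2\lambda_n\lambda_2}.
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app_match}.
\end{proof}

Formula \eqref{eqn_closed} is \cite[Theorem~3]{CL}. It plays no part in the
proof of \eqref{eqn_outer} and \eqref{eqn_middle}, which contain the following
two-sided form of \cite[Corollary~2]{CL}.

\begin{cor}[scaling law]
\label{cor_law}
Fix $\mathcal G$ and $\beta$. In the high, moderate, and low E-SNR regimes,
respectively,
\begin{align*}
\alpha^*=
\begin{cases}
\Theta(\theta/\lambda_n), & \beta\theta\le\frac12,\\[1pt]
\Theta\big(\sqrt{\theta/(\lambda_n\lambda_2)}\big),
 & \frac12\le\beta\theta\le2,\\[1pt]
\Theta(\theta/\lambda_2), & \beta\theta\ge2.
\end{cases}
\end{align*}
Moreover, $\alpha^*/\aH$, $\alpha^*/\aM$, and $\alpha^*/\aL$ tend to $1$ as
$\beta\theta$ tends to $0$, $1$, and $\infty$, respectively.
\end{cor}
\begin{proof}
See Appendix~\ref{app_law}.
\end{proof}

By \eqref{eqn_outer}, the constants in the high and low E-SNR regimes do not
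depend on the graph. By \eqref{eqn_middle}, the moderate law holds uniformly over
a family of graphs and noise levels exactly when $\varepsilon$ stays bounded.
The abrupt rise of $\alpha^*$ described in \cite{CL} also becomes quantitative.
As $t$ goes from $1/2$ to $2$, \eqref{eqn_outer} shows that $\alpha^*$ grows by
a factor between $\kappa$ and $4\kappa$.

As in \cite[Theorem~3]{CL}, $\alpha^*$ is defined by matching, and it need not
minimize $\UB$. The usual balancing argument shows that it does so up to a
constant factor. The term $q_n^2P$ increases with $\alpha$ and the term $h_2^2N$
decreases, so at any $\alpha$ one of them is at least its value at $\alpha^*$.
Those two values have ratio $\beta^2$, and hence
\begin{align*}
\UB(\alpha^*)\le\big(1+\max\{\beta^2,\beta^{-2}\}\big)\,\UB(\alpha).
\end{align*}

\section{Applications to Three Classes of Graph Signals}

The signal models of \cite[Section~III]{CL} enter the analysis only through $P$,
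$N$, and $c$.

\begin{cor}
\label{cor_app}
Let $c\ge\nu_1$. The bound $\MSE\le\UB$ holds in each of the following settings.
\begin{enumerate}
\item \emph{Multiple samples:} $\by$ is replaced by the mean of $T$ i.i.d.\
copies, and $(N,c)$ by $(N/T,c/T)$.
\item \emph{Band-limited signals:} $\bx^*=\sum_{j\in\mathcal A}\omega_j\bv_j$,
and $P=\sum_{j\in\mathcal A\setminus\{1\}}\omega_j^2$.
\item \emph{Random signals:} $\bx^*$ is independent of $\be$, with mean
$\mu\bone_n$ and covariance $\diag(s_1^2,\dots,s_n^2)$. The MSE is averaged over
$\bx^*$, and $P$ is replaced by $(n-1)\overline s$, where
$\overline s=\frac1n\sum_is_i^2$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app_app}.
\end{proof}

Theorem~\ref{thm_match} and Corollary~\ref{cor_law} apply in each setting, with
$\theta$ computed from the new values of $P$ and $N$ whenever these are
positive. The random signal does not have to be Gaussian.

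\section{Evaluation of the Bounds}

The star with unit weights on $n\ge3$ nodes has $\lambda_2=1$ and
$\lambda_n=n$. For $n=100$, the table compares the value \eqref{eqn_closed} with
the interval given by the bound for the relevant regime.
\begin{center}
\begin{tabular}{cccc}
\hline
$t$ & E-SNR & interval & $\alpha^*$ (rounded)\\
\hline
$0.1$ & high & $[1/1000,\,1/900)$ & $0.001110$\\
$0.5$ & high & $[1/200,\,1/100)$ & $0.009808$\\
$1$ & moderate & $\{1/10\}$ & $0.1$\\
$2$ & low & $(1,2]$ & $1.020$\\
$10$ & low & $(9,10]$ & $9.011$\\
\hline
\end{tabular}
\end{center}
For general $n$ and $t=2$, \eqref{eqn_outer} gives $\alpha^*/\aM>\sqrt{n/2}$.
Thus the constant in the middle case of Corollary~\ref{cor_law} has to depend on
the graph.

\section{Conclusion}

The scaling law of GLR reduces to a statement about two positive numbers with a
given difference and product. This removes the series expansion and the
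approximations from its proof, and it supplies matching lower bounds with
explicit errors. The MSE bound to which the law refers holds for any noise
covariance, provided its constant term is at least the noise power along the
constant eigenvector.

\section*{{\Large Supplementary Material}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\appendices

\section{Proof of Theorem~\ref{thm_MSE}}
\label{app_MSE}
By \eqref{eqn_est}, the $i$-th coordinate of the error in the orthonormal
eigenbasis is
\begin{align*}
\bv_i^T(\bxhat-\bx^*)=-q_i\,\bv_i^T\bx^*+h_i\,\bv_i^T\be .
\end{align*}
It has mean $-q_i\bv_i^T\bx^*$ and variance $h_i^2\nu_i$. Sum the squared means
and the variances over $i$, noting that $q_1=0$. \qed

\section{Proof of Corollary~\ref{cor_UB}}
\label{app_UB}
For $i\ge2$ we have $q_i\le q_n$ and $h_i\le h_2$. Also
$\sum_i\nu_i=\trace\bSigma=N+c$. Theorem~\ref{thm_MSE} therefore gives
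\begin{align*}
\MSE(\alpha)&\le q_n^2P+h_2^2(N+c-\nu_1)+\nu_1\\
&=\UB(\alpha)-(1-h_2^2)(c-\nu_1).
\end{align*}
So $c\ge\nu_1$ suffices. The first line is an equality when
$\lambda_2=\lambda_n$, as for a complete graph with equal weights. Conversely,
$\UB(\alpha)-\MSE(\alpha)\to c-\nu_1$ as $\alpha\to\infty$, so $c\ge\nu_1$ is
necessary. \qed

\section{Proof of Theorem~\ref{thm_match}}
\label{app_match}
Put $u=\alpha\lambda_2>0$ and $w=t/(\alpha\lambda_n)>0$. Then
$uw=t/\kappa\le t$, and \eqref{eqn_match} reads $1+u=t+w$, that is,
\begin{align}
\label{eqn_key}
u-t=w-1 .
\end{align}
As $\alpha$ runs over $(0,\infty)$, the difference $u-w$ increases continuously
and strictly from $-\infty$ to $\infty$. So there is exactly one solution
$\alpha^*$. Take $\alpha=\alpha^*$ from now on.

The common value in \eqref{eqn_key} exceeds $-t$ because $u>0$, and it exceeds
$-1$ because $w>0$. It is not positive, because $u>t$ and $w>1$ would give
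$uw>t$. Hence
\begin{align*}
1-t<w\le1,\qquad t-1<u\le t .
\end{align*}
This is \eqref{eqn_outer}, since $w=\aH/\alpha^*$ and $u/t=\alpha^*/\aL$.

Next, $\alpha^*/\aM=\sqrt{u/w}$. The maximum $R\ge1$ in \eqref{eqn_middle}
therefore satisfies $R-1/R=|u-w|/\sqrt{uw}=\varepsilon$, and $0<1/R\le1$ gives
\eqref{eqn_middle}.

Finally, $2u=(u-w)+\sqrt{(u-w)^2+4uw}$. Substituting $u-w=t-1$ and
$uw=t\lambda_2/\lambda_n$ and dividing by $2\lambda_2$ gives
\eqref{eqn_closed}. \qed

\section{Proof of Corollary~\ref{cor_law}}
\label{app_law}
By \eqref{eqn_outer}, $\alpha^*$ is within a factor $2$ of $\aH$ for $t\le1/2$,
and of $\aL$ for $t\ge2$. In between, $\varepsilon\le\sqrt{\kappa/2}$, so by
\eqref{eqn_middle} it is within a factor $1+\sqrt{\kappa/2}$ of $\aM$. The limits
follow from the same inequalities, since $\varepsilon\to0$ as $t\to1$. \qed

\section{Proof of Corollary~\ref{cor_app}}
\label{app_app}
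Apply Corollary~\ref{cor_UB}. In the first setting the averaged noise has
covariance $\bSigma/T$. In the second, $\bv_j^T\bx^*$ equals $\omega_j$ for
$j\in\mathcal A$ and vanishes otherwise. In the third, condition on $\bx^*$ and
then average. The bound is affine in $P$, and $\bbE\,\bv_i^T\bx^*=0$ for
$i\ge2$. With $\mathbf C=\diag(s_1^2,\dots,s_n^2)$ we thus have
$\bbE P=\trace\mathbf C-\bv_1^T\mathbf C\bv_1=(n-1)\overline s$. \qed

\end{document}
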